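# How sparse can a $\mathbb T$-Stochastic Graph be? Recovery thresholds for generic hierarchies

Claude

*Autonomous unpublished manuscript*

> **Summary:**
>
> Fang and Rohe recover the hierarchy among the $k$ blocks of a $\mathbb T$-Stochastic Graph when the average degree $\Delta_n$ is at least of order $\log^{11.1}n$. We determine how far this condition can be weakened when $k$ is fixed and known, the parameters are generic, and the target is the weighted tree up to a relabeling of its blocks. The degree may tend to zero polynomially, and the exponent depends on the shape of the tree. Let $\alpha=2.9557\ldots$ be Otter's tree-counting constant. For every shape of bounded degree with $k$ large, recovery is possible at almost every parameter if $\Delta_n\ge n^{-(1-\varepsilon)/\log_\alpha k}$. If $\Delta_n\le n^{-1/\log_\alpha k}$, every estimator fails at almost every parameter. Without a degree bound, the worst-case exponent has order $1/\sqrt k$, and stars attain this order. The estimator does not need to know the sparsity or the distribution of the degree parameters.

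## 1 Introduction

A hierarchy of communities is usually estimated by finding the communities and then arranging them in a tree. The `synthesis` algorithm of Fang and Rohe (2023) works this way. Their Theorem 4.3 shows that, when $\Delta_n\succeq\log^{11.1}n$, it recovers the tree $\mathbb T_z$ that connects the blocks and the distances $D$ in that tree, both up to relabeling.

Neither $\mathbb T_z$ nor $D$ says which node belongs to which block. They might therefore be estimable in graphs that are far too sparse to cluster. This paper finds where that stops being true. At the threshold, the observed graph is a forest of small components and almost all of its nodes are isolated.

Our approach descends from the method of moments of Bickel, Chen and Levina (2011). Under rank conditions, they estimate a blockmodel at average degree bounded away from zero by counting trees with order $k^2$ edges. Gunderson, Bravo-Hermsdorff and Orbanz (2023) identify blockmodels with distinct block degrees from stars and double stars with order $k$ edges. For ultrametric hierarchies, Dreveton, Kuroda, Grossglauser and Thiran (2023) recover the tree when $\Delta_n\to\infty$. In the other direction, Mossel, Neeman and Sly (2015) show that a symmetric two-block model cannot be estimated at small constant degree, so some parameters must be excluded. These results do not treat vanishing degree or unknown degree corrections. Otter's constant has appeared before in a different network problem, testing whether two graphs are correlated (Mao, Wu, Xu and Yu, 2024).

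The constant enters here through a count. If $n\Delta_n^{m+1}\to0$, the graph reveals only the frequencies of trees with at most $m$ edges. There are about $\alpha^m$ of these, and at least $k-1$ unknown edge lengths, so one needs $m\gtrsim\log_\alpha k$. The main work is to show that this count is asymptotically exact for *every* shape of bounded degree. It is far from exact for stars.

In sum, this paper

1. proves lower bounds for estimating the distances, and for estimating the shape alone,
2. shows that trees with $(1+o(1))\log_\alpha k$ edges locally identify a generic hierarchy of bounded degree, and that $O(\sqrt k)$ edges suffice for any shape,
3. shows that one more edge makes the identification global among hierarchies that are no more complex, and
4. turns this into a consistent estimator.

## 2 The model and its thresholds

**Definition 1.** A **shape** with $k\ge2$ blocks is a finite tree $S=(V,E)$ in which $k$ distinct nodes, the **blocks**, are labeled $1,\dots,k$. Every node of degree at most two must be a block. The other nodes are **latent**.

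The tree $\mathbb T_z$ is a shape with edge weights $w\in(0,\infty)^E$. Let $D_{uv}$ be the length of the path between blocks $u$ and $v$. Put $B_{uv}=\exp(-D_{uv})$, which is the product of $a_e=\exp(-w_e)$ along that path. The matrix $B$ has unit diagonal and is positive definite (Fang and Rohe, 2023, Proposition 3.2). The matrix $D$ determines $S$ and $w$ (Semple and Steel, 2003, Chapter 7).

**Definition 2.** Let $\pi$ be a positive probability vector on $[k]$, and let $f$ be a distribution on a bounded subset of $(0,\infty)$. Draw $z(i)\sim\pi$ and $\theta_i\sim f$ for $i\in[n]$, all independently. Given these, the entries $A_{ij}$, $i<j$, are independent with means
$$\lambda_{ij}=\rho_n\theta_i\theta_jB_{z(i),z(j)}\le1,$$
and are either all Bernoulli or all Poisson. Write $\Delta_n=n\rho_n$.

This is the sampling scheme of Fang and Rohe's Assumption 1, with $\theta_i$ independent of $z(i)$. Only $\rho_n$ changes with $n$.

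**Definition 3.** An estimator **recovers the distances** if $\|\widehat D-P_n^TDP_n\|_F\to0$ in probability for some, possibly random, permutation matrices $P_n$. It **recovers the shape** if $\widehat S$ is a relabeling of $S$ with probability tending to one. It **recovers $\mathbb T_z$** if it does both with the same relabeling.

Otter (1948) showed that the number of unlabeled rooted trees with $j$ vertices is asymptotic to a constant times $\alpha^jj^{-3/2}$. Below, "almost every" and "null" refer to Lebesgue measure.

**Theorem 2.1.** *Fix $\kappa\ge3$ and $\varepsilon\in(0,1)$. The following hold for all $k\ge k_0(\kappa,\varepsilon)$.*

*(a) There is an estimator, depending only on $k,\kappa,\varepsilon$, with this property. For every shape with $k$ blocks and maximum degree at most $\kappa$, and almost every $(\pi,w)$, it recovers $\mathbb T_z$ for every $f$ whenever*
$$\Delta_n\ge n^{-(1-\varepsilon)/\log_\alpha k}.$$

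*(b) Suppose that*
$$\Delta_n\le n^{-1/\log_\alpha k}.$$
*Fix any shape with $k$ blocks, any $\pi$ and any $f$. Every estimator, even one that knows these and $\rho_n$, recovers the distances only for a null set of $w$.*

*(c) Under the same condition on $\Delta_n$, fix any $\pi$, any $f$ and any estimator. For some shape with $k$ blocks and maximum degree at most three, the estimator fails to recover the shape on a set of $w$ of positive measure.*

**Theorem 2.2.** *Let $k\ge8$.*

*(a) There is an estimator, depending only on $k$, that recovers $\mathbb T_z$ for every shape with $k$ blocks, almost every $(\pi,w)$ and every $f$, whenever $\Delta_n\ge n^{-1/(10\sqrt k+20)}$.*

*(b) For the star with a latent center and $k$ leaves, the conclusion of Theorem 2.1(b) holds whenever $\Delta_n=o\big(n^{-1/\lfloor\sqrt{k/2}\rfloor}\big)$.*

**Remark 2.1.** Fang and Rohe also recover the block of every node. We make no such claim, since most nodes have no edges when $\Delta_n\to0$.

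## 3 Motif densities of $\mathbb T$-Stochastic Graphs

> This section reduces both theorems to questions about a polynomial map. Section 3.1 leads to the lower bounds. Sections 3.2 and 3.3 lead to the upper bounds.

To keep them apart from the latent tree, we call the small trees that occur in $A$ **motifs**. A motif $F$ has $|F|\ge1$ edges, and its density is
$$h_F=\sum_{\psi:V(F)\to[k]}\ \prod_{i\in V(F)}\pi_{\psi(i)}\prod_{ij\in E(F)}B_{\psi(i)\psi(j)}.\tag{1}$$
Let $d=B\pi$. The star with $j$ edges has density $s_j=\sum_u\pi_ud_u^j$.

### 3.1 Very sparse graphs see only small motifs

**Proposition 3.1.** *Consider two models as in Definition 2 that share $f$ and $\rho_n$, with any nonnegative, positive semidefinite matrices $B$ and $B'$ of unit diagonal. Suppose that their densities agree on all motifs with at most $m$ edges, where $m\ge1$. If $n\Delta_n^{m+1}\to0$, then the total variation distance between the two laws of $A$ tends to zero.*

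Appendix A proves this and derives all three lower bounds from it.

**Remark 3.1.** The null set in the upper bounds cannot be removed. If $d$ is a constant vector, then $h_F=s_1^{|F|}$. This happens for uniform $\pi$ on a balanced binary tree whose weights depend only on the level. A continuum of such weights share the same $s_1$, and they are indistinguishable at any polynomially vanishing degree.

### 3.2 Small motifs identify the hierarchy locally

The moment $\mu_j=\mathbb E\theta_1^j$ multiplies the expected count of a motif once for each vertex of degree $j$. To handle these unknown factors, we enlarge the model. For a $k\times L$ matrix $M$ and a motif of maximum degree at most $L$, define $h_F(M,B)$ by replacing $\pi_{\psi(i)}$ in (1) with $M_{\psi(i),\deg(i)}$.

**Definition 4.** Let $m\ge L\ge3$, and let $\mathcal F(m,L)$ be the set of motifs with at most $m$ edges and maximum degree at most $L$. A shape is **$(m,L)$-rigid** if, for some $(\pi,a)$, the map
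$$(M,a)\longmapsto\big(h_F(M,B)\big)_{F\in\mathcal F(m,L)}$$
has injective differential at the point where $M_{u,j}=\pi_u$ for all $j$.

The minors of this differential are polynomials that are homogeneous in $\pi$. So injectivity at one point gives injectivity on an open set of full measure, however $\pi$ is normalized.

**Proposition 3.2.** *(a) Fix $\kappa\ge3$ and $\varepsilon>0$. For all large $k$ there are $L$ and $m\le(1+\varepsilon)\log_\alpha k$ such that every shape with $k$ blocks and maximum degree at most $\kappa$ is $(m,L)$-rigid.*

*(b) Every shape with $k$ blocks is $(7t+11,\,t+2)$-rigid, where $t=\lceil\sqrt{2k}\rceil$.*

The proof, in Appendix B, cuts a tree of bounded degree into weakly coupled pieces. It then builds combinations of motifs that isolate one piece at a time.

### 3.3 One more edge identifies it globally

The ratios
$$I_F=\frac{h_F\,s_1^{|F|}}{\prod_{i\in V(F)}s_{\deg(i)}}\tag{2}$$
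can be estimated without knowing $f$ or $\rho_n$. Gao and Lafferty (2017) cancel degree parameters in a similar way with edges, two-stars and triangles.

The ratios do not change when $\pi$ is rescaled, so we may normalize by $s_1=1$. Let
$$\Omega_S=\{(\pi,a):\pi>0,\ a\in(0,1)^E,\ \pi^TB\pi=1\}.$$
Its closure $\overline\Omega_S$ is compact, and rescaling $\pi$ identifies it with the product of a simplex and a cube. The map $I=(I_F)_{|F|\le m+1}$ is smooth on $\overline\Omega_S$, because $s_j\ge\sum_u\pi_u^{j+1}>0$.

**Proposition 3.3.** *Let $S$ be $(m,L)$-rigid. For almost every $p\in\Omega_S$ the following holds. If $S'$ has $k$ blocks and no more edges than $S$, and $p'\in\overline\Omega_{S'}$ satisfies $I(p')=I(p)$, then $(\pi',B')$ is a relabeling of $(\pi,B)$.*

The idea is that attaching a leaf to a motif differentiates its density along Fisher's selection equation from population genetics. Rigidity forces two parameters with the same ratios to keep the same ratios as they evolve. Selection eventually concentrates $\pi$ on one block, and the way it does so reveals $B$. Appendix C gives the details. For secant varieties, Massarenti and Mella (2024) pass from local to global identifiability by different methods.

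## 4 Estimating $\mathbb T_z$ from motif counts

> **Algorithm 1:** `motiffit`
>
> **Input:** adjacency matrix $A$; number of blocks $k$; motif size $m$.
>
> **Output:** shape $\widehat S$; distances $\widehat D$.
>
> 1. Counting: for $|F|\le m+1$, let $\widehat h_F$ be the average of $\prod_{ij\in E(F)}A_{\iota(i)\iota(j)}$ over injections $\iota:V(F)\to[n]$.
> 2. Normalizing: compute $\widehat I$ from the $\widehat h_F$ by (2).
> 3. Selecting: among shapes $S'$ with $\min_{p'\in\overline\Omega_{S'}}\|I(p')-\widehat I\|\le1/\log n$, let $\widehat S$ have the fewest edges.
> 4. Fitting: take a minimizer for $\widehat S$ and return $\widehat D_{uv}=-\log\widehat B_{uv}$.
>
> If a step is undefined, the output is arbitrary.

**Theorem 4.1.** *Let $S$ be $(m,L)$-rigid. For almost every $(\pi,w)$, Algorithm 1 recovers $\mathbb T_z$ for every $f$, provided that $\Delta_n\ge n^{-\gamma}$ for some $\gamma<1/(m+1)$.*

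Appendix D contains the proof. Theorems 2.1(a) and 2.2(a) follow from Theorem 4.1 and Proposition 3.2. Indeed, $(1+\varepsilon)\log_\alpha k+1<(\log_\alpha k)/(1-\varepsilon)$ for large $k$, and $7t+12<10\sqrt k+20$.

## 5 Discussion

A generic hierarchy remains estimable long after its communities can no longer be found. The tree structure itself helps. An unrestricted positive definite $B$ with unit diagonal has $\binom k2$ free entries, so for large $k$ the argument of Appendix A.2 rules out estimation already at $\Delta_n\le n^{-1/(2\log_\alpha k)}$. A hierarchy of bounded degree tolerates almost twice this exponent.

The guarantees are pointwise, with $k$ fixed as $n\to\infty$. Algorithm 1 locates the threshold but is not meant to be practical for large $k$. We have not determined the exponent for shapes between the bounded-degree case and the star. We also do not treat parameters that are generic only within the ultrametric models.

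## A Lower bounds

### A.1 Proof of Proposition 3.1

Write $\rho=\rho_n$ and $\Delta=\Delta_n$, and note that $\Delta\to0$. The Bernoulli and Poisson versions differ in total variation by at most $\sum\mathbb E\lambda_{ij}^2=O(\Delta^2)$, so we use the Poisson version.

Put $X_i=\theta_iB^{1/2}e_{z(i)}$ and $\bar X=\mathbb EX_1$. Then $\lambda_{ij}=\rho\langle X_i,X_j\rangle$ and
$$\sum_{i<j}\langle X_i,X_j\rangle=U+(n-1)\sum_i\langle X_i,\bar X\rangle-\binom n2\|\bar X\|^2,\qquad U=\sum_{i<j}\langle X_i-\bar X,X_j-\bar X\rangle.$$
We have $\mathbb E(\rho U)^2=O(\Delta^2)$. Also $2\rho U\le\Delta\|\sum_i(X_i-\bar X)\|^2/n$, so $\mathbb Ee^{2\rho U}$ stays bounded by Hoeffding's inequality. Hence $\mathbb E|e^{\rho U}-1|\to0$. The measure $Q$ with density $e^{\rho U}$ with respect to the model is therefore within $o(1)$ of it in total variation. Define $Q'$ in the same way for the second model.

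For a simple graph $G$, the measure $Q$ factors over the components $F$ of $G$:
$$Q(A=G)=\rho^{|E(G)|}e^{\rho\binom n2\|\bar X\|^2}\prod_FW_F,$$
$$W_F=\mathbb E\Big[\prod_{ij\in E(F)}\langle X_i,X_j\rangle\ \exp\Big(-(n-1)\rho\sum_{i\in V(F)}\langle X_i,\bar X\rangle\Big)\Big].$$
The prefactor is the same in both models, since $\|\bar X\|^2=\mu_1^2s_1$.

Let $F$ be a tree with $j\le m$ edges, allowing $j=0$. Expand the exponential to order $m-j$. A factor $\langle X_i,\bar X\rangle$ amounts to attaching a leaf at $i$. So every coefficient is determined by the moments of $f$ and the densities of motifs with at most $m$ edges. As $W_F$ has a positive limit,
$$W'_F/W_F=1+O(\Delta^{m+1-j}).$$

The expected number of double edges and cycles of length at most $m+1$ is $O(\Delta^2)$. The expected number of subtrees with $m+1$ edges is $O(n\Delta^{m+1})$. Thus, with probability tending to one, all components are trees with at most $m$ edges. If $N_j$ of them have $j$ edges, then $\mathbb EN_j=O(n\Delta^j)$, and on this event
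$$\Big|\log\frac{Q'(A)}{Q(A)}\Big|=O\Big(\sum_{j=0}^mN_j\Delta^{m+1-j}\Big)=O_p(n\Delta^{m+1})=o_p(1).$$
Both $Q$ and $Q'$ have total mass $1+o(1)$, so their laws of $A$ merge in total variation. ∎

### A.2 Proof of Theorems 2.1(b) and 2.2(b)

Fix $S,\pi,f$ and let $\Psi(w)=(h_F)_{|F|\le m}$. Suppose that $n\Delta_n^{m+1}\to0$ and that $d\Psi$ has rank less than $|E|$ everywhere.

If an estimator recovers the distances at two points of one fiber of $\Psi$, then by Proposition 3.1 their distance matrices are relabelings of each other. So the Borel set on which it succeeds meets each fiber in at most $k!$ points. Off a null set, the analytic map $\Psi$ has locally constant rank. There it is, in local coordinates, a projection with fibers of positive dimension. By Fubini's theorem the success set is null.

For Theorem 2.1(b), take $m=\lfloor\log_\alpha k\rfloor$, so that $n\Delta_n^{m+1}\to0$. By Otter's theorem $\Psi$ has $o(\alpha^m)=o(k)$ coordinates, whereas $|E|\ge k-1$.

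For the star, $B_{uv}=a_ua_v+\mathbf 1\{u=v\}(1-a_u^2)$. Expanding (1) over the edges of $F$ shows that $h_F$ is a polynomial in the sums $\sum_u\pi_u^ia_u^j$ with $1\le i\le m+1$ and $0\le j\le2m$. Only $2m(m+1)$ of these depend on $w$. For $m=\lfloor\sqrt{k/2}\rfloor-1$, this number is less than $k=|E|$. ∎

### A.3 Proof of Theorem 2.1(c)

Keep $m=\lfloor\log_\alpha k\rfloor$. Let $S_0$ be the binary caterpillar with $k$ leaves. For $1\le i\le k-2$, obtain $S_i$ from $S_{i-1}$ by contracting one pendant edge $e_i$ at the $i$th spine node. These shapes have maximum degree at most three and different numbers of edges.

The map $\Psi_i$ is the restriction of $\Psi_{i-1}$ to $w_{e_i}=0$. The maximal ranks are therefore nonincreasing in $i$, and they are $o(k)$. Hence some $\Psi_{i-1}$ and $\Psi_i$ have the same maximal rank $r$.

Choose positive weights for $S_i$ at which this rank is attained. Near that point $\Psi_{i-1}$ has constant rank $r$. So it factors through a submersion to $\mathbb R^r$ whose restriction to $\{w_{e_i}=0\}$ is also a submersion. The images of $\{w_{e_i}>0\}$ and $\{w_{e_i}=0\}$ then share a nonempty open set.

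Under a submersion, a set of full measure covers almost every point of the image. An estimator that recovered both shapes almost everywhere would thus succeed at two parameters with different shapes and equal densities. This contradicts Proposition 3.1. ∎

## B Rigidity: proof of Proposition 3.2

A **branch** is an unlabeled rooted tree with an extra edge, its stem, above the root. Write $H=[H_1,\dots,H_{j-1}]$ if the children of the root carry the branches $H_1,\dots,H_{j-1}$, and write $\bullet$ for the one-vertex branch. The size $|H|$ is the number of vertices. Throughout, every vertex has at most $L-1$ children. Define
$$y_H(u)=\sum_vB_{uv}M_{v,j}\prod_{i<j}y_{H_i}(v).\tag{3}$$
Joining the stems of $j\le L$ branches at a new vertex gives a motif $F$ with $\sum_i|H_i|$ edges, and
$$h_F(M,B)=\sum_vM_{v,j}\prod_{i\le j}y_{H_i}(v).\tag{4}$$
We always evaluate at $M_{v,j}=\pi_v$, where $y_\bullet=d$. Let $\Pi=\operatorname{diag}(\pi)$.

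A **$(q,\ell)$-form** $g$ is a homogeneous polynomial of degree $q$ in the variables $y_H$ with $|H|=\ell$. Its value at block $u$ is $g(u)$.

The spanning statements below assert that a minor with integer coefficients is nonzero. If such a statement holds at one value of $(\pi,a)$, then it holds generically, and in particular at algebraically independent values.

### B.1 An isolation criterion

The next lemma uses functions that vanish doubly, as in Terracini's classical approach to secant varieties. A dot denotes a directional derivative.

**Lemma B.1.** *Let $B$ be symmetric and invertible with unit diagonal, and let $\pi$ and $d$ have no zero entries. Let $\dot B$ be symmetric with zero diagonal, and suppose that $(\dot M,\dot B)$ gives $\dot h_F=0$ for all $F\in\mathcal F(m,L)$. Suppose that for each block $u$ there are a set of blocks $U$ and a $(q,\ell)$-form $g$ such that*

1. *$B_{uv}=\dot B_{uv}=0$ for $v\notin U$,*
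2. *the restrictions to $U$ of the $y_H$ with $|H|\le r$ span $\mathbb R^U$,*
3. *$g(u)\ne0$, and $g(v)=\dot g(v)=0$ for $v\notin U$.*

*If $L\ge q+3$ and $m\ge q\ell+3r+L$, then $\dot M=0$ and $\dot B=0$.*

*Proof.* Write $\dot M_{u,j}=\pi_u\nu_{u,j}$. Fix $u$, and let $\chi$ be a linear combination of the $y_H$, $|H|\le r$, that equals the indicator of $u$ on $U$ at the base point. By (4), the sums
$$\sum_vM_{v,q+2}\,g(v)\chi(v)^2\qquad\text{and}\qquad\sum_vM_{v,q+3}\,g(v)\chi(v)^2y_H(v),\quad|H|\le r+L,$$
have derivative zero. So does each term with $v\ne u$. Hence the terms with $v=u$ have derivative zero. Taking their ratio gives
$$\dot y_H(u)=-\gamma_uy_H(u)\quad\text{for }|H|\le r+L,\qquad\text{where }\gamma_u=\nu_{u,q+3}-\nu_{u,q+2}.\tag{5}$$
This holds at every block.

Now differentiate (3) for $H=[G,\bullet,\dots,\bullet]$, with $|G|\le r$ and $j-2$ copies of $\bullet$, where $2\le j\le L$. By (5),
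$$\sum_v\Big[\dot B_{uv}+B_{uv}\big(\nu_{v,j}-(j-1)\gamma_v+\gamma_u\big)\Big]\pi_vd_v^{\,j-2}y_G(v)=0.$$
Conditions 1 and 2 force every bracket to vanish. The case $v=u$ gives $\nu_{u,j}=(j-2)\gamma_u$. The other cases then read $\dot B_{uv}=B_{uv}(\gamma_v-\gamma_u)$. The left side is symmetric and the right side is antisymmetric. So $\dot B=0$, and $B$ commutes with $\operatorname{diag}(\gamma)$.

Since $B$ is invertible, (5) for $H=\bullet$ now gives $\nu_{u,1}=-\gamma_u$. Induction in (3) extends (5) to branches of every size. The nonzero quantity $M_{u,q+2}\,g(u)\chi(u)^2$ therefore has logarithmic derivative $(q-q-2)\gamma_u$. This derivative is zero, so $\gamma=0$ and $\dot M=0$. ∎

### B.2 Proof of Proposition 3.2(b)

We first show that branches of size at most $r=2t+3$, with $L=t+2$, generically span $\mathbb R^k$. Setting $a_e=1$ contracts $e$, so we may assume that every node is a block. Root the tree at block 1.

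Put $d'=y_{[\bullet]}=B\Pi d$, so that $d'_u-d_u^2=\sum_vB_{uv}\pi_v(d_v-d_u)$. Take $a=0$ and distinct positive $\pi_u$. There $\partial d/\partial\pi$ is the identity. The only nonzero derivatives of $d'_u-d_u^2$ are $\pi_v(\pi_v-\pi_u)$, with respect to the edges $uv$ at $u$. Matching each $u\ne1$ with its parent edge gives a triangular matrix with nonzero diagonal. Thus $d_1,\dots,d_k,d'_2,\dots,d'_k$ are algebraically independent.

Bivariate polynomials of degree at most $t$ form a space of dimension at least $k$. So they interpolate arbitrary values at the $k-1$ generic points $(d_u,d'_u)$, $u\ne1$. Multiplying by $d-d_1$ and adding constants shows that the entrywise products $d^i(d')^j$ with $i+j\le t+1$ span $\mathbb R^k$. The invertible matrix $B\Pi$ sends each of them to some $y_H$, where $|H|\le2t+3$ and the root has at most $t+1$ children. This proves the spanning claim.

On the original shape, apply Lemma B.1 at a generic point with $U=[k]$, $q=0$ and $g=1$. Here $3r+L=7t+11$. Finally, $\dot B=0$ implies $\dot a=0$, because $w\mapsto D$ is linear and injective. ∎

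### B.3 Branch values on a path are unconstrained

The next lemma is an analogue, for the kernel $\exp(-D)$, of the independence of Runge–Kutta elementary weights (Butcher, 1972).

**Lemma B.2.** *Let $\mathcal H$ be the set of branches of size at most $\ell$. Every vector in $\mathbb C^{\mathcal H}$ equals $(y_H(0))_{H\in\mathcal H}$ for some path of blocks $0,1,\dots,p$ with $\pi_0=0$, complex $\pi_1,\dots,\pi_p$, and nonzero complex edge parameters $a_1,\dots,a_p$.*

*Proof.* For $H=[H_1,\dots,H_{j-1}]$, let $\varphi_H(y)=\prod_iy_{H_i}$. Different branches give different monomials.

Split (3) at block $i$ into the sum $y^-$ over $v\le i$ and the sum $y^+$ over $v>i$. Passing from $i-1$ to $i$ applies $K_{\pi_i}\circ T_{a_i}$ to $(y^-,y^+)$, where
$$T_a(y^-,y^+)=(ay^-,\,y^+/a),\qquad K_c(y^-,y^+)=\big(y^-+c\varphi(y),\ y^+-c\varphi(y)\big),\qquad y=y^-+y^+.$$
Conversely, suppose that a sequence obeys this recursion, with $y^-=0$ at block $0$ and $y^+=0$ at block $p$. Induction on $|H|$ shows that it consists of the true partial sums. It therefore suffices to move any point $(0,y^+)$ to $(0,0)$. This is possible if the group $\mathcal G$ generated by all $T_a^{-1}K_cT_a$ acts transitively.

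Give $y_H^\pm$ weight $|H|$. The maps that add to each coordinate a polynomial of smaller weight form a unipotent algebraic group. Its subgroup $\mathcal G$ is generated by closed connected subgroups, so it is closed (Humphreys, 1975, §7.5).

We use three facts about a unipotent group acting on affine space (Popov and Vinberg, 1994). Its orbits are closed. If no orbit is dense, there is a nonconstant rational invariant. Every rational invariant is a quotient of polynomial invariants. So it remains to show that $\mathcal G$ has no nonconstant polynomial invariant.

Suppose that $P$ is one. The maps $T_a$ normalize $\mathcal G$, so we may assume that $P\circ T_a=a^jP$ for an integer $j$. In the coordinates $y$ and $x=y^--y^+$, this gives
$$(x\cdot\partial_y+y\cdot\partial_x)P=jP,\qquad\varphi(y)\cdot\partial_xP=0.$$
Taking $a=-1$ shows that the total degrees of the monomials of $P$ all have the same parity. The part $J$ of $P$ of highest degree in $x$ inherits this parity and satisfies
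$$x\cdot\partial_yJ=0,\qquad\varphi(y)\cdot\partial_xJ=0.\tag{6}$$
Its degree in $x$ is positive, since otherwise (6) would make $P$ constant.

Among nonzero solutions of (6) that have a single parity and are homogeneous of positive degree in $x$, take $J$ of least total degree. Let $H$ be a largest branch such that $x_H$ or $y_H$ occurs in $J$. The monomial $\varphi_G$ involves $y_H$ only if $|G|>|H|$, so $\partial J/\partial y_H$ solves (6). By minimality it vanishes. Then $\partial J/\partial x_H$ is a nonzero solution of (6). By minimality it is free of $x$, and so it is constant.

Hence $J=\sum_Gc_G(y)x_G$ with $c_H$ a nonzero constant, and $J$ is odd. The first equation of (6) says that $\partial_{G'}c_G=-\partial_Gc_{G'}$. This forces all second derivatives to vanish, so the $c_G$ are affine. Parity then makes them constant. The second equation becomes $\sum_Gc_G\varphi_G=0$, which is impossible for distinct monomials. ∎

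### B.4 Two lemmas on trees of bounded degree

**Lemma B.3.** *Let $q\ge2$. Consider any tree of maximum degree at most $\kappa$ in which at least $q^2\ell\kappa^\ell$ nodes are blocks. For each block $u$ and each nonzero $(q,\ell)$-form $g$, the polynomial $g(u)$ in $(\pi,a)$ is nonzero.*

*Proof.* We may specialize by contracting edges ($a_e=1$) and deleting blocks ($\pi_v=0$). Set $\pi_u=0$.

*Paths.* By Lemma B.2, $g(0)$ is nonzero on some path. It has degree $q\ell$ in $\pi$, so each of its monomials involves at most $q\ell$ blocks. Deleting the others shows that $g(0)$ is nonzero on the path with $q\ell$ blocks after block 0. The same argument for linear forms shows that the vectors $(y_H(0))_{|H|=\ell}$ from paths with $\ell$ blocks after block 0 span the whole space.

*Spiders.* Let $q$ paths of $\ell$ blocks hang from $u$, and multiply the first edge parameter of the $i$th path by $\delta_i$. Then $(y_H(u))_{|H|=\ell}=\sum_i\delta_iy^{(i)}$ plus terms of higher order in $\delta$, where $y^{(i)}$ is the vector for the $i$th path alone. The coefficient of $\delta_1\cdots\delta_q$ in $g(u)$ is the polarization of $g$ at $(y^{(1)},\dots,y^{(q)})$. These vectors range independently over a spanning set, so this coefficient is not identically zero.

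*General trees.* Root the tree at $u$. Remove subtrees without blocks, and suppress latent nodes with one child. Any downward chain of nonroot nodes now specializes to a path of blocks, since each latent node on it has a child off the chain that leads to a block.

If the tree has height at least $q\ell$, we obtain the path case. If $q$ nodes have subtrees of height exactly $\ell-1$, these subtrees are disjoint and we obtain the spider case. Otherwise, the nodes of height $\ell-1$, their ancestors and the root number at most $q^2\ell$. Every other node lies at most $\ell-1$ levels below one of these. The tree then has fewer than $q^2\ell\kappa^\ell$ nodes, a contradiction. ∎

**Lemma B.4.** *Let $\log_2k\le b\le k$. A shape with $k$ blocks and maximum degree at most $\kappa$ can be partitioned into connected pieces, each with at least $b$ blocks and at most $4\kappa b$ nodes.*

*Proof.* Root the shape. Call a node heavy if its subtree has at least $b$ blocks, and light otherwise. Walk down from the root, always moving to the heavy child with the fewest blocks. Add each visited node to the piece, together with the subtrees of its light children. Stop once the piece has at least $b$ blocks. This happens at the latest at a node with no heavy child. The remaining subtrees have heavy roots, and we repeat the construction in each.

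A visited node with at most one heavy child is a block or has a light child, so it adds a block. There are at most $b$ such nodes. Leaving a node with two or more heavy children at least halves the number of blocks below, which happens at most $\log_2k\le b$ times. So at most $2b$ nodes are visited.

The piece has at most $(\kappa+1)b$ blocks, and each light subtree has at most twice as many nodes as blocks. The piece therefore has at most $(2\kappa+4)b\le4\kappa b$ nodes. ∎

### B.5 Branches of logarithmic size span

Fix $\alpha_0\in(1,\alpha)$ and $\eta\in(0,1/4]$. Choose $q\ge2$ with $\kappa^{5/q}<\alpha_0^\eta$. Then choose $L\ge q+3$ so that there are at least $\alpha_0^\ell$ branches of size $\ell$ for all large $\ell$.

Such an $L$ exists. By Otter's theorem, for some $j$ there are more than $\alpha_0^{j+1}$ rooted trees with $j$ vertices. Start from a path with between $j+1$ and $2j+1$ vertices, and repeatedly replace $H$ by $[H,G]$ with $|G|=j$. Different choices give different branches, and all degrees stay bounded.

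For an integer $K$, let $\ell(K)$ be the least $\ell$ with $\alpha_0^{q\ell}>q!\,K$, and put $b(K)=q^2\ell(K)\kappa^{\ell(K)}$. For large $K$, the space of $(q,\ell(K))$-forms has dimension greater than $K$. The function $b$ is nondecreasing, and
$$q\ell(K)=\log_{\alpha_0}K+O(1),\qquad\log K=o(b(K)),\qquad b(K)^5=o(K^\eta).\tag{7}$$

**Lemma B.5.** *Let $K$ be large. Consider a forest of maximum degree at most $\kappa$ with at most $K$ blocks, in which each component has at least $b(K)$ blocks. Put $B_{uv}=0$ between components. Then the $y_H$ with $|H|\le2\log_{\alpha_0}K$ generically span all functions on the blocks.*

*Proof.* Pruning latent leaves and suppressing latent nodes of degree two turns any tree into a shape with the same family of matrices $B$. Let $R(K)$ be the least size of branches that suffices to span on all shapes with at most $K$ blocks and maximum degree at most $\kappa$. It is finite, because at $a=0$ the path branches give the vectors $(\pi_u^j)_u$.

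Partition the components by Lemma B.4 with $b=b(K)$. Set $a_e=0$ between pieces, and take the other parameters algebraically independent.

Fix a piece $C$. Vanishing at all blocks outside $C$ imposes at most $K$ linear conditions on a $(q,\ell(K))$-form. So there is a nonzero solution $g$ with coefficients in the field generated by the parameters of the other pieces. By Lemma B.3 and algebraic independence, $g(u)\ne0$ at every block $u$ of $C$.

The products $g\,y_H$ with $|H|\le R(4\kappa b)$ thus span the functions supported on $C$. Do this for every piece, and apply the invertible matrix $B\Pi$. By (3), branches of size at most
$$r(K)=q\ell(K)+R(4\kappa b(K))+1$$
span all functions on the blocks.

Shapes with fewer than $b(K)$ blocks are covered by $R(4\kappa b(K))$. So for large $K$,
$$R(K)\le r(K)\le\log_{\alpha_0}K+R(\lfloor K^{1/4}\rfloor)+O(1).$$
Induction gives $R(K)\le2\log_{\alpha_0}K+O(1)$. Substituting back gives $r(K)\le\frac32\log_{\alpha_0}K+O(1)$. ∎

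### B.6 Proof of Proposition 3.2(a)

Let $K=\lceil k^{1/(1-\eta)}\rceil$, $\ell=\ell(K)$, $b=b(K)$, $r=\lceil2\eta\log_{\alpha_0}K\rceil$ and $m=q\ell+3r+L$. Then
$$m=\frac{1+6\eta}{1-\eta}\log_{\alpha_0}k+O(1).$$
This is at most $(1+\varepsilon)\log_\alpha k$ when $\eta$ is small, $\alpha_0$ is close to $\alpha$, and $k$ is large.

Partition $S$ by Lemma B.4, which applies by (7). The pieces form a tree of maximum degree $O(b)$. Call two blocks **near** if their pieces are at distance at most three in this tree. Give $\pi$ and the edges inside pieces algebraically independent values in $(0,1)$. Give the edges between pieces the value $a_e=\delta$.

**Step 1: at $\delta=0$, no nonzero $(\dot M,\dot B)$ with $\dot B$ supported on near pairs annihilates all $h_F$, $F\in\mathcal F(m,L)$.** As before, $\dot B$ is symmetric with zero diagonal. We check the conditions of Lemma B.1.

Let $u$ lie in the piece $C$, and let $U$ be the set of blocks near $u$. Condition 1 is immediate. The set $U$ consists of the blocks of whole pieces, and $|U|=O(b^4)=o(K^\eta)$. So Lemma B.5, applied with $\lfloor K^\eta\rfloor$, gives condition 2.

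Let $v\notin U$ lie in the piece $C'$. Expand $y_H(v)$ as a sum over maps from the vertices of $H$ to the blocks. Since $B$ vanishes between pieces, a term contributes to a first derivative only if at most one edge of $H$ changes piece. So $\dot y_H(v)$ involves only the coordinates $\dot M_{v',j}$ and $\dot B_{v'v''}$ with $v'\in C'$ and $v''$ near $v'$. There are $O(b^5)$ of these. Their coefficients, and $y_H(v)$ itself, depend only on pieces within distance three of $C'$. In particular, they do not depend on $C$.

Require that $g(v)$ and these partial derivatives of $g(v)$ vanish for all $v\notin U$. This imposes $O(kb^5)=o(K)$ linear conditions on a $(q,\ell)$-form $g$, and none of them involves the parameters of $C$. As in Lemma B.5, there is a solution with $g(u)\ne0$. This is condition 3.

**Step 2: the differential is injective for some $\delta>0$.** Suppose not, and take a nonzero kernel vector $(\dot M,\dot a)$ for each $\delta$. We have $\dot B_{uv}=-B_{uv}\dot D_{uv}$.

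Each edge $e$ satisfies an identity
$$2\dot w_e=\dot D_{uv}+\dot D_{u'v'}-\dot D_{uu'}-\dot D_{vv'}\tag{8}$$
in which the four blocks are pairwise near. To choose $u$ and $u'$, consider an endpoint $x$ of $e$. If $x$ is a block, take $u=u'=x$. Otherwise take blocks in two different components of $S-x$ on the side away from $e$. Each such component lies inside the piece of $x$ or contains a whole adjacent piece. So these blocks can be taken within one piece of $x$. Choose $v$ and $v'$ in the same way at the other endpoint.

By (8), $(\dot M,\dot B)\ne0$, and we scale it to unit norm. On near pairs $1/B_{uv}=O(\delta^{-3})$, so (8) gives $\dot w=O(\delta^{-3})$. On all other pairs $B_{uv}\le\delta^4$, so $\dot B_{uv}=O(\delta)$. A subsequential limit as $\delta\to0$ contradicts Step 1. ∎

## C Global identification: proof of Proposition 3.3

On $\Omega_S$, let $\xi$ be the vector field
$$\dot\pi_u=\pi_u(d_u-s_2),\qquad\dot a=0.$$
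It preserves the constraint $\pi^TB\pi=1$. Its trajectories are analytic and exist for all time. Write $s_2(t)$ for the value of $s_2$ along the trajectory that starts at $p$.

### C.1 One trajectory determines the model

**Lemma C.1.** *Each $\Omega_S$ has a subset of full measure, whose points we call good, on which $s_2(t)\to1$ as $t\to\infty$. If two good points, possibly of different shapes with $k$ blocks, have the same function $s_2(t)$, then their pairs $(\pi,B)$ agree up to relabeling.*

*Proof.* **Convergence.** Up to a time change with rate $\sum_u\pi_u\ge1$, the vector $\bar\pi=\pi/\sum_u\pi_u$ follows the selection equation
$$\dot{\bar\pi}_u=\bar\pi_u\big((B\bar\pi)_u-\bar\pi^TB\bar\pi\big).$$
The function $\bar\pi^TB\bar\pi$ increases strictly away from equilibria (Hofbauer and Sigmund, 1998). Since $B$ is positive definite, there is at most one equilibrium with each support. So every trajectory converges.

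At an equilibrium with two or more blocks in its support, the linearized flow within that face increases $x^TBx$ at rate $2\operatorname{Var}_{\bar\pi}(Bx)$. This rate is positive for every nonzero tangent vector $x$. Hence there is an eigenvalue with positive real part. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), only a null set converges to such an equilibrium. So for almost every $p$, the vector $\pi(t)$ tends to the indicator of some block $o$, and $s_2(t)\to1$.

**Expansion at the limit.** For $u,v\ne o$, put
$$x_u=\pi_u,\qquad\beta_u=B_{ou},\qquad\omega_u=1-\beta_u,\qquad\Gamma_{uv}=B_{uv}-\beta_u\beta_v.$$
The constraint gives $d_o=(1-x^T\Gamma x)^{1/2}$, and $d_u=\beta_ud_o+(\Gamma x)_u$. Hence
$$s_2=1-\sum_u\beta_u\omega_ux_u-\tfrac32x^T\Gamma x+2\sum_u\beta_ux_u(\Gamma x)_u+O(|x|^3),$$
$$\dot x_u=x_u\Big(-\omega_u+\sum_v(\Gamma_{uv}+\beta_v\omega_v)x_v+O(|x|^2)\Big).$$

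The $\beta_u$ are distinct nonconstant monomials in $a$. So, almost everywhere, the $\omega_u$ are linearly independent over $\mathbb Q$. Poincaré's theorem states that an analytic vector field with negative, nonresonant eigenvalues is linearized by a unique local analytic map tangent to the identity (Arnold, 1988, Chapter 5). For large $t$, therefore, $x(t)$ is a convergent power series in $X_u=k_ue^{-\omega_ut}$, for some constants $k_u$. Different monomials in the $X_u$ decay at different rates.

The differential equation shows that $x_u(t)e^{\omega_ut}$ has a positive limit, so $k_u>0$. Matching quadratic terms gives
$$x_u=X_u-\sum_v(\Gamma_{uv}/\omega_v+\beta_v)X_uX_v+O(|X|^3).$$
In $s_2$, the coefficient of $X_u$ is $-\beta_u\omega_u\ne0$. For $u\ne v$, the coefficient of $X_uX_v$ is
$$\beta_u\beta_v(\omega_u+\omega_v)+\Gamma_{uv}\Big[\frac{\beta_u\omega_u}{\omega_v}+\frac{\beta_v\omega_v}{\omega_u}+2\beta_u+2\beta_v-3\Big].\tag{9}$$
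The bracket is a rational function of $a$ that equals $-3$ at $a=0$. So it is nonzero almost everywhere. Call $p$ good if it has all the almost-everywhere properties above.

**Reading off the parameters.** The function $s_2(t)$ determines the rates and coefficients of its exponential series. The $\omega_u$ are exactly the positive rates that occur and are not sums of two or more positive rates that occur. They give the $\beta_u$, and their coefficients give the $k_u$. Then (9) gives the $\Gamma_{uv}$, and hence $B$. Finally, $B$ and the $k_u$ determine the trajectory, and hence $\pi(0)$. ∎

### C.2 Proof of Proposition 3.3

Restrict to the open set of full measure in $\Omega_S$ on which the differential in Definition 4 is injective and $d$ is not constant.

**The map $I$ is an immersion.** Suppose that $\dot I=0$ along a tangent vector $(\dot\pi,\dot a)$. By (2), $\dot h_F=h_F\sum_i\dot s_{\deg(i)}/s_{\deg(i)}$. This is also the derivative of $h_F(M,B)$ along $\dot M_{u,j}=\pi_u\dot s_j/s_j$ with $a$ fixed. Rigidity gives $\dot a=0$ and $\dot\pi_u=\pi_u\dot s_1/s_1=0$.

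**A second solution would vary smoothly.** There are finitely many shapes $S'$, and for each of them the set of $p$ at which the proposition fails is semialgebraic. Suppose that one of these sets has positive measure. Then it has interior. Semialgebraic surjections have semialgebraic sections, which are smooth on a dense open set (Bochnak, Coste and Roy, 1998).

We thus obtain a nonempty open set $O\subset\Omega_S$ and a smooth map $\sigma$ from $O$ into one face of $\overline\Omega_{S'}$. It satisfies $I\circ\sigma=I$, and $\sigma(p)$ never gives a relabeling of $(\pi,B)$. Since $I$ is an immersion, so is $\sigma$. But $\dim\Omega_{S'}\le\dim\Omega_S$. After shrinking $O$, the map $\sigma$ is therefore a diffeomorphism onto an open subset of $\Omega_{S'}$.

**The map $\sigma$ carries trajectories to trajectories.** Let primes denote values at $\sigma(p)$, and put $c_j=s'_j/s_j$, so that $c_1=1$. Equality of the ratios says that
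$$h'_F=h_F\prod_ic_{\deg(i)},\qquad|F|\le m+1.\tag{10}$$
Write $F+i$ for $F$ with a new leaf at $i$. By (1),
$$\xi h_F=\sum_i\big(h_{F+i}-s_2h_F\big),$$
and the same identity holds on $\Omega_{S'}$.

Let $\zeta=(\dot\pi,\dot a)$ be the pullback under $\sigma$ of the field $\xi$ on $\Omega_{S'}$. For $F\in\mathcal F(m,L)$, differentiate (10) along $\zeta$ and apply (10) to each $F+i$. After dividing by $\prod_ic_{\deg(i)}$,
$$\zeta h_F+h_F\sum_i\zeta\log c_{\deg(i)}=\sum_i\Big(\frac{c_{\deg(i)+1}}{c_{\deg(i)}}h_{F+i}-s'_2h_F\Big).$$
Each side is a directional derivative of $h_F(M,B)$, in a direction that does not depend on $F$. Rigidity equates the two directions:
$$\dot a=0,\qquad\dot\pi_u+\pi_u\,\zeta\log c_j=\pi_u\Big(\frac{c_{j+1}}{c_j}d_u-s'_2\Big),\quad1\le j\le L.$$

The case $j=1$ gives $\zeta=c_2\xi$. Subtracting it from the case $j=2$ gives $\zeta\log c_2=(c_3/c_2-c_2)d_u$ for all $u$. Since $d$ is not constant, $\zeta c_2=0$. So $c_2$ is constant along trajectories in $O$, and
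$$s'_2(t)=c_2\,s_2(c_2t)$$
for small $t$. By analyticity this holds for all $t$.

Choose $p\in O$ such that both $p$ and $\sigma(p)$ are good. Letting $t\to\infty$ gives $c_2=1$. By Lemma C.1, $\sigma(p)$ gives a relabeling of $(\pi,B)$, a contradiction. ∎

## D Consistency: proof of Theorem 4.1

We have
$$\mathbb E\widehat h_F=\rho_n^{|F|}\,h_F\prod_i\mu_{\deg(i)}.$$
When these expectations are substituted into (2), all factors of $\rho_n$ and $\mu_j$ cancel, and the result is $I_F$.

Vertex-disjoint copies of $F$ are independent. If two copies share $i\ge1$ vertices and $j$ edges, then $j\le i-1$ and $j\le m+1$. Since $\mathbb E(A_{12}^2\mid z,\theta)\le2\lambda_{12}$, such pairs contribute $O(n^{-i}\rho_n^{-j})=O(n^{-1}\Delta_n^{-j})$ to $\operatorname{Var}(\widehat h_F)/(\mathbb E\widehat h_F)^2$. At the true parameter $p$, therefore,
$$\|\widehat I-I(p)\|=O_p\Big(\big(n\min(1,\Delta_n)^{m+1}\big)^{-1/2}\Big)=o_p(1/\log n).$$

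With probability tending to one, $S$ passes the test in step 3, so $\widehat S$ has no more edges than $S$. By compactness, with probability tending to one, every shape whose image under $I$ misses $I(p)$ fails the test. For the remaining shapes, the distance from the fitted parameter to the set $\{p':I(p')=I(p)\}$ tends to zero in probability.

Let $p$ satisfy the conclusion of Proposition 3.3. Then each such $p'$, on a shape $S'$ with no more edges than $S$, has $B'$ equal to a relabeling of $B$. By continuity, the distances are recovered.

Since $0<B'_{uv}<1$ for $u\ne v$, all edge lengths of $p'$ are finite, and contracting those of length zero merges no two blocks. The contracted tree is a positively weighted shape whose distances are a relabeling of $D$. It is therefore the same relabeling of $S$. As $S'$ has no more edges than $S$, nothing was contracted. So the shape is recovered, with the same relabeling as the distances. ∎
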